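\documentclass[10pt, letterpaper, onecolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\title{What does a bounded adversary cost in the long-vector Witsenhausen counterexample when control is cheap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grover and Sahai posed an adversarial version of the vector Witsenhausen counterexample, in which the initial state is arbitrary and each coordinate of the noise is bounded. They located its optimal cost within a factor of $2\pi e$. This paper determines exactly how far their lower bound can be raised when control is cheap. There is an absolute constant $k_0>0$, very small in our proof, such that for every control weight $0<k\leq k_0$ the following hold: 1) as the vector length grows, the optimal cost converges to an explicit function of $k$, and 2) this function is a lower bound at every finite length. The limit is approached by a dirty-paper strategy that lives on a tiling by cubes and clips its residual. The matching lower bound uses an adversary that adapts its noise to the state and to both controllers.
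\end{abstract}

\section{Introduction}
In arguing that Witsenhausen's counterexample~\cite{Witsenhausen} is a relevant toy problem, Grover and Sahai~\cite{Toy} removed the probability distributions from it. In their adversarial formulation, the initial state is any vector of length $m$, and each coordinate of the observation noise is smaller than $\sqrt3$ in magnitude. The controllers pay the worst-case quadratic cost, with weight $k^2$ on the first input. Implicit communication remains essential in this model, and they showed that the optimal cost $J_m(k)$ satisfies
\begin{equation}
\label{eq:GS}
\frac{6}{\pi e}\,\frac{k^2}{1+k^2}\;\leq\; J_m(k)\;\leq\;\min\{3k^2,3\}\qquad\text{for all } m \text{ and } k.
\end{equation}
(We have carried out the minimization in their Theorem 4.) The regime of greatest interest is that of small $k$, where nonlinear strategies beat linear ones by an unbounded factor.

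Later work has concentrated on the Gaussian problem. Constant-factor guarantees~\cite{Assisted,Finite} were sharpened for long vectors in~\cite{Embedding}. For the scalar problem, Lu and Li~\cite{LuLi} identify the parameters at which affine strategies are optimal, and Quartz et al.~\cite{Quartz} certify the optimal cost at the benchmark parameters to within $0.01\%$. Etesami and Touri~\cite{Etesami} show that an optimal first controller is either affine or has no closed form. Dirty-paper channels with a power-limited jammer are studied in~\cite{Sarwate,Budkuley}, where the question is capacity. We know of no published improvement of~\eqref{eq:GS}.

Can the adversarial toy be solved exactly in its nonlinear regime? For long vectors and small $k$, it can. We prove that for all $k$ below an absolute constant $k_0$, both $\inf_m J_m(k)$ and $\lim_m J_m(k)$ equal the value of a scalar entropy-constrained optimization, which we solve explicitly (Theorem~\ref{thm:exact}). This is an identity on a whole interval of $k$. Its expansion begins
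\begin{equation}
\label{eq:intro}
\lim_{m\to\infty}J_m(k)=\frac{6}{\pi e}\,k^2\left(1-ck^2+O(k^4)\right),\qquad c\approx 0.109 .
\end{equation}
For comparison, the lower bound in~\eqref{eq:GS} has $1$ in place of $c$. We have not tried to optimize $k_0$, and the value that the proof yields is very small. Some restriction on $k$ is necessary (see the remark in Section~\ref{sec:exact}).

The strategy (Section~\ref{sec:upper}) is a form of dirty-paper coding~\cite{Costa}, or distortion-compensated quantization~\cite{ChenWornell}, an idea brought to the counterexample in~\cite{Assisted}. The first controller moves the state most of the way to a codeword, and the second controller decodes the codeword. Against an adversary, the residual that is left behind is clipped, so that residual and noise together stay in a cube. The codewords are arranged so that these cubes tile space.

The lower bound (Section~\ref{sec:lower}) is the main contribution. The difficulty is that the adversary has two conflicting jobs. To limit the number of codewords, it should spread the observation over as large a volume as possible. To make estimation costly, it should put the observation near the codeword, because an observation near a face of the cube reveals part of the residual. Further, a general strategy has no codewords, and its second controller may use every observed coordinate to estimate every other one. We construct codewords for an arbitrary strategy by solving a rate-distortion problem, and use a spreading noise only to count volume. The noise that is actually played retains the spread coordinates only where the second controller reacts to them. A leave-one-out argument shows that this selection gives away less than it gains.\footnote{The use of a canonical selection was suggested by the work of Lovett, Wu and Zhang~\cite{LWZ} on the first satisfied term of a decision list. The auxiliary Gaussian observation in Lemma~\ref{lem:center} is in the spirit of the information-theoretic view of stochastic localization~\cite{ElAlaoui}. No result of either paper is used.}

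\section{Notation and problem statement}
Vectors are bold, and random vectors are upper case. Scalar functions act on vectors coordinatewise. We write $\m{x}_S$ for the coordinates of $\m{x}$ in a set $S$, and $\m{x}_{-j}$ for all coordinates but the $j$th. Logarithms are natural, $h$ is differential entropy, and $\KL$ is relative entropy~\cite{CoverThomas}.

\subsection{The adversarial formulation}
A strategy is a pair $\gamma=(\gamma_1,\gamma_2)$ of Borel maps from $\R^m$ to $\R^m$. The first controller applies $\m{u}_1=\gamma_1(\m{x}_0)$, producing $\m{x}_1=\m{x}_0+\m{u}_1$. The second observes $\m{y}=\m{x}_1+\m{z}$. The optimal cost is
\begin{equation*}
J_m(k)=\inf_\gamma\ \sup_{\m{x}_0\in\R^m,\ \|\m{z}\|_\infty<\sqrt3}\ \frac1m\left(k^2\|\m{u}_1\|^2+\|\m{x}_1-\gamma_2(\m{y})\|^2\right).
\end{equation*}
All proofs are written for the \textit{rescaled problem}, in which $\|\m{z}\|_\infty<\frac12$. Its optimal cost is $J_m(k)/12$. We call an observation $\m{y}$ \textit{feasible} if $\|\m{y}-\m{x}_1\|_\infty<\frac12$.

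\subsection{A scalar optimization}
Let $\beta=k^2/(1+k^2)$. For a clipping level $b\geq0$, define
\begin{equation*}
\omega(a)=\max\{-b,\min\{b,\beta a\}\},\qquad \psi(a)=k^2(a-\omega(a))^2+\omega(a)^2 .
\end{equation*}
If the state starts at offset $a$ from a codeword, then $\omega(a)$ is the cheapest residual of magnitude at most $b$, and $\psi(a)$ is the resulting cost. Let
\begin{equation}
\label{eq:V}
V(k)=\inf\left\{\E\,\psi(A)\ :\ b\geq0,\ h(A)\geq\ln(1+2b)\right\},
\end{equation}
where $A$ ranges over real random variables with a density and finite variance.

\section{Upper bound on costs}
\label{sec:upper}
\begin{theorem}
\label{thm:upper}
For every $k>0$, $\ \limsup_{m\to\infty}J_m(k)\leq 12\,V(k)$.
\end{theorem}
\begin{IEEEproof}
Fix $V'>V(k)$ and a pair $(b,A)$ admissible in~\eqref{eq:V} with $\E\psi(A)<V'$. Let $L=1+2b$. After dilating $A$ slightly and conditioning it on a long interval, we may assume that $|A|<pL/2$ and $h(A)>\ln L+\eta$ for some integer $p$ and some $\eta>0$, while still $\E\psi(A)<V'$.

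\textit{A covering.} By the law of large numbers, for large $n$ the set
\begin{equation*}
\mathcal A=\Big\{\m{a}\in(-pL/2,pL/2)^n:\ \sum_j\psi(a_j)\leq nV'\Big\}
\end{equation*}
has volume at least $\frac12L^ne^{\eta n}$. We use a random covering, as in~\cite{Rogers}. Choose points $\m{d}(\m{r})$, $\m{r}\in\{0,\ldots,p-1\}^n$, independently and uniformly on the torus $\R^n/pL\Z^n$. A fixed point of the torus lies in none of the $p^n$ sets $\m{d}(\m{r})+\mathcal A$ with probability at most $\exp(-\frac12e^{\eta n})$. For large $n$, some choice therefore covers all $n^n$ points of the grid of mesh $pL/n$. Since $\psi$ is Lipschitz on bounded sets, every $\m{x}\in\R^n$ can then be written as
\begin{equation}
\label{eq:cover}
\m{x}=\m{d}(\m{r})+pL\m{w}+\m{a},\qquad \m{w}\in\Z^n,\qquad \sum_j\psi(a_j)\leq nV'+O(1),
\end{equation}
where the $O(1)$ term does not depend on $n$ or $\m{x}$.

\textit{The strategy.} Split the coordinates into $N=\lfloor m/n\rfloor$ blocks of length $n$ and a remainder. A codeword $\m{c}$ has entries in $L\Z$ on the remainder, and has blocks
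\begin{equation*}
\m{c}^{(1)}=L\m{v}^{(1)},\qquad \m{c}^{(i)}=L\m{v}^{(i)}+\m{d}\big(\m{v}^{(i-1)}\bmod p\big)\quad(2\leq i\leq N),\qquad \m{v}^{(i)}\in\Z^n .
\end{equation*}
Thus each block announces the shift of the next. The first controller selects a codeword backwards, starting from $\m{r}^{(N)}=\m{0}$. For $i=N,\ldots,2$, it uses~\eqref{eq:cover} to write
\begin{equation*}
\m{x}_0^{(i)}-L\m{r}^{(i)}=\m{d}(\m{r}^{(i-1)})+pL\m{w}^{(i)}+\m{a}^{(i)},
\end{equation*}
which defines $\m{r}^{(i-1)}$, and it sets $\m{v}^{(i)}=\m{r}^{(i)}+p\m{w}^{(i)}$. It then takes $\m{v}^{(1)}\equiv\m{r}^{(1)}\pmod p$ with $L\m{v}^{(1)}$ nearest to $\m{x}_0^{(1)}$, and rounds the remainder to $L\Z$. Finally, it moves the state to $\m{x}_1=\m{c}+\omega(\m{x}_0-\m{c})$.

Every feasible $\m{y}$ has $\|\m{y}-\m{c}\|_\infty<b+\frac12=L/2$. The second controller therefore recovers $\m{v}^{(1)},\m{v}^{(2)},\ldots$ in turn by rounding, and outputs $\m{c}$. The cost is $\frac1m\sum_j\psi(x_{0,j}-c_j)$. Blocks $2,\ldots,N$ each contribute at most $nV'+O(1)$ to this sum, and the other coordinates contribute $O(n)$ in total. Let $m\to\infty$, then $n\to\infty$, and then $V'\downarrow V(k)$.
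\end{IEEEproof}

\section{A lower bound on the costs}
\label{sec:lower}
From here on, ``small $k$'' means $k$ below an absolute constant. The letter $K$ denotes a positive absolute constant whose value may change from line to line.

\subsection{The clipping level and a reference density}
We first write down a candidate solution of~\eqref{eq:V}. Its optimality will follow from the lower bound. For $\theta\geq0$, let
\begin{align*}
\rho&=e^{-k^2\theta^2/2}\int_\theta^\infty(r-\theta)e^{-r^2/2}\,dr,\\
\zeta&=(1+k^2)\int_0^\theta e^{-(1+k^2)r^2/2}\,dr+e^{-k^2\theta^2/2}\int_\theta^\infty e^{-r^2/2}\,dr,
\end{align*}
and consider the equation
\begin{equation}
\label{eq:theta}
-2\ln\rho=1-k^2\theta\rho/\zeta .
\end{equation}
At $k=0$, $\rho$ decreases from $1$ to $0$ with negative derivative, so~\eqref{eq:theta} has a unique root $\theta_0\approx0.367$. By the implicit function theorem, this root extends to a root $\theta(k)$ that is analytic in $k^2$ for small $k$. At that root, set
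\begin{equation}
\label{eq:params}
L=\frac{1}{-2\ln\rho},\qquad \sigma=\frac{L\rho}{2\zeta},\qquad b=k^2\sigma\theta,\qquad \lambda=\frac{1}{2k^2\sigma^2},\qquad V_*=\frac{1}{2\lambda L}.
\end{equation}
The functions $\omega$ and $\psi$ now refer to this $b$. Define
\begin{equation*}
\Psi=\lambda\psi,\qquad Q=\int e^{-\Psi(a)}da,\qquad q=e^{-\Psi}/Q,\qquad \alpha(a)=2\lambda k^2\,\mathrm{sgn}(a)\,(|a|-b/\beta)^+ .
\end{equation*}
The function $\Psi$ is even and convex. Checking the regions $|a|\leq b/\beta$ and $|a|>b/\beta$ separately gives
\begin{equation}
\label{eq:ident}
\Psi'(a)=2\lambda\omega(a)+\alpha(a),\qquad a\Psi'(a)=2\Psi(a)+b|\alpha(a)| .
\end{equation}

\begin{lemma}
\label{lem:params}
For small $k$ and $A\sim q$,
\begin{equation*}
L=1+2b,\qquad \E\,\alpha(A)^+=1/L,\qquad \E\,\Psi(A)=\lambda V_*=\ln(L/Q).
\end{equation*}
Hence $h(A)=\ln L$ and $V(k)\leq V_*$. Further, $8\leq\lambda k^2\leq9$, $\ \lambda b\leq1$, and $\E\,e^{\alpha(A)^2/72}\leq2$.
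\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:theta} and~\eqref{eq:params}, $2b=Lk^2\theta\rho/\zeta=L-1$. Substitute $a=(1+k^2)\sigma r$ on $[0,b/\beta]$, and $a=b+\sigma r$ on $[b/\beta,\infty)$. This gives $Q=2\sigma\zeta=L\rho$ and $\int\alpha^+e^{-\Psi}=\rho$, so $\E\alpha(A)^+=1/L$. Integration by parts gives $\E[A\Psi'(A)]=1$. By~\eqref{eq:ident}, $2\E\Psi(A)=1-2b/L=1/L$. Thus $\E\Psi(A)=1/(2L)=-\ln\rho=\ln(L/Q)$, and $h(A)=\E\Psi(A)+\ln Q=\ln L$.

As $k\to0$, we have $\sigma^2\to1/(2\pi e)$. Hence $\lambda k^2\to\pi e\in(8,9)$, and $\lambda b=\theta/(2\sigma)$ tends to a limit of about $0.76$. Finally, $\Psi\geq\alpha^2/(4\lambda k^2)\geq\alpha^2/36$, while convexity gives $\int e^{-\Psi(a)/2}da\leq\int e^{-\Psi(a/2)}da=2Q$.
\end{IEEEproof}

\subsection{A noise that spreads the observation}
Suppose that a coordinate of $\m{x}_1$ sits at offset $\omega(a)+\xi$ from a codeword, where the strategy of Theorem~\ref{thm:upper} would have used $\omega(a)$. The next lemma provides weights on the feasible observations that charge this displacement $\xi$ at the correct first-order rate. For a constant $s>0$, let $\cW(a,\xi)$ be the set of $t\in\R$ such that
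\begin{equation*}
|t-\omega(a)-\xi|<\tfrac12\qquad\text{and}\qquad
\begin{cases}
|t|\leq L/2+s&\text{if }|\xi|\leq2s,\\
|t|>L/2+s&\text{if }|\xi|>2s.
\end{cases}
\end{equation*}
The second condition makes large displacements visible in the observation.

\begin{lemma}
\label{lem:kernel}
There is an absolute constant $s\in(0,\frac1{30}]$ such that, for small $k$, we have $b\leq s/4$ and there is a locally bounded Borel function $\ell:\R^2\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item If $A\sim q$ and $R$ is an independent uniform bit, then $\E\,\ell(2R\alpha(A),t)=1$ for every $t$.
\item For all $a,\xi\in\R$ and $\nu\in\{0,2\alpha(a)\}$,
\begin{equation*}
\ln\int_{\cW(a,\xi)}\ell(\nu,t)\,dt\ \geq\ \ln L+\nu\xi-K\xi^2 .
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The construction is in Appendix~\ref{app:kernel}.
\end{IEEEproof}

\subsection{The bound}
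\begin{theorem}
\label{thm:lower}
There is an absolute constant $k_0>0$ such that $J_m(k)\geq12\,V_*$ for all $0<k\leq k_0$ and all $m\geq1$.
\end{theorem}
\begin{IEEEproof}
Fix a strategy with finite worst-case cost $J$ in the rescaled problem, and write $g=\gamma_2$. We must show that $J\geq V_*$. Projecting $g(\m{y})$ onto the cube $\m{y}+[-\frac12,\frac12]^m$ cannot increase the cost, so we assume $\|g(\m{y})-\m{y}\|_\infty\leq\frac12$.

Fix $\epsilon>0$. Since $J$ is finite, $\gamma_1$ is bounded. Let $\m{X}_0$ be uniform on a cube, and let $\m{X}_1=\m{X}_0+\gamma_1(\m{X}_0)$. Feasible observations lie within a bounded distance of this cube. If the cube is large enough, every feasible random observation $\m{Y}$ therefore satisfies
\begin{equation}
\label{eq:volume}
h(\m{Y})\leq h(\m{X}_0)+\epsilon .
\end{equation}

\textit{Step 1: codewords for an arbitrary strategy.} The map $a\mapsto a-\omega(a)$ is an increasing bijection of $\R$. So there are unique vectors $\m{A}^\circ$ and $\m{C}$, both bounded functions of $\m{X}_0$, such that
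\begin{equation*}
\m{X}_0=\m{C}+\m{A}^\circ,\qquad \m{X}_1=\m{C}+\omega(\m{A}^\circ).
\end{equation*}
For the strategy of Theorem~\ref{thm:upper}, $\m{C}$ is the codeword. In general it may take a continuum of values, so we compress it. Let $\mu\geq1$ be a parameter to be fixed in Step 5. Until then, no constant $K$ depends on $\mu$. Choose a finite-valued random vector $\m{T}$, jointly distributed with $\m{X}_0$, such that
\begin{equation}
\label{eq:RD}
I(\m{X}_0;\m{T})+\mu\E\|\m{C}-\m{T}\|^2\ \leq\ I(\m{X}_0;\m{T}')+\mu\E\|\m{C}-\m{T}'\|^2+\epsilon
\end{equation}
for every random vector $\m{T}'$ jointly distributed with $\m{X}_0$. Such a $\m{T}$ is obtained by finely quantizing a near-minimizer, which does not increase the mutual information. Put
\begin{equation*}
\m{D}=\m{C}-\m{T},\qquad \cE=\E\|\m{D}\|^2,\qquad \m{A}=\m{X}_0-\m{T}=\m{A}^\circ+\m{D},
\end{equation*}
and
\begin{equation*}
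\xi_j=X_{1,j}-T_j-\omega(A_j)=D_j-\big(\omega(A_j)-\omega(A_j^\circ)\big).
\end{equation*}
Since $\omega$ is nondecreasing and $\beta$-Lipschitz with $\beta<1$, we have $|\xi_j|\leq|D_j|$.

\textit{Step 2: counting volume.} Let $R_1,\ldots,R_m$ be iid uniform bits, independent of $(\m{X}_0,\m{T})$. Given $(\m{X}_0,\m{T},\m{R})$, draw the variables $Y_j-T_j$ independently, with densities
\begin{equation*}
\frac{\ell(2R_j\alpha(A_j),t)}{N_j}\quad\text{on }\cW(A_j,\xi_j),\qquad\text{where } N_j=\int_{\cW(A_j,\xi_j)}\ell(2R_j\alpha(A_j),t)\,dt .
\end{equation*}
Then $\m{Y}$ is feasible. It has bounded support and a bounded density, so the entropies below are finite. Let $S=\{j:R_j=0\}$ and $\cH=(\m{T},\m{Y},\m{R},\m{A}_{S^c})$, and define
\begin{equation*}
\Sigma=\E\,\KL\big(P_{\m{A}_S|\cH}\,\big\|\,q^{\otimes S}\big),\qquad
\Lambda=\E\Big[\sum_j\Psi(A^\circ_j)+2\lambda\langle\omega(\m{A}^\circ),\m{D}\rangle\Big].
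\end{equation*}
We will compare both $V_*$ and $J$ with $\Lambda$. The nonnegative term $\Sigma$ is the slack that pays for the errors in these comparisons.

\begin{lemma}
\label{lem:entropy}
$\lambda mV_*\leq\Lambda+K\cE-\Sigma+h(\m{Y}|\m{T})-h(\m{X}_0|\m{T})$.
\end{lemma}
\begin{IEEEproof}
By the first part of Lemma~\ref{lem:kernel}, for each $\m{t}$ the expression
\begin{equation}
\label{eq:reverse}
\prod_j\tfrac12\,q(a_j)\,\ell(2r_j\alpha(a_j),t_j)
\end{equation}
is a probability density in $(\m{a},\m{r})$. Under it, given $\m{r}$ and $\m{a}_{S^c}$, the coordinates of $\m{a}_S$ are iid with density $q$. The true density of $(\m{A},\m{R})$ given $\m{T}$ and $\m{Y}-\m{T}=\m{t}$ is
\begin{equation*}
\frac{p(\m{a}|\m{T})}{p(\m{t}|\m{T})}\prod_j\frac{\ell(2r_j\alpha(a_j),t_j)}{2N_j}.
\end{equation*}
By the chain rule, its expected divergence from~\eqref{eq:reverse} is at least $\Sigma$. That is,
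\begin{equation*}
\Sigma\leq h(\m{Y}|\m{T})-h(\m{X}_0|\m{T})-\sum_j\E\big[\ln q(A_j)+\ln N_j\big].
\end{equation*}
Apply the second part of Lemma~\ref{lem:kernel} and average over $R_j$. Since $\ln(L/Q)=\lambda V_*$,
\begin{equation*}
-\E\big[\ln q(A_j)+\ln N_j\big]\leq-\lambda V_*+\E\big[\Psi(A_j)-\alpha(A_j)\xi_j+KD_j^2\big].
\end{equation*}
Convexity gives $\Psi(A_j)\leq\Psi(A_j^\circ)+\Psi'(A_j)D_j$. So, by~\eqref{eq:ident},
\begin{align*}
\Psi(A_j)-\alpha(A_j)\xi_j&\leq\Psi(A_j^\circ)+2\lambda\omega(A_j)D_j+\alpha(A_j)\big(\omega(A_j)-\omega(A^\circ_j)\big)\\
&\overset{(a)}{\leq}\Psi(A_j^\circ)+2\lambda\omega(A^\circ_j)D_j+4\lambda k^2D_j^2 .
\end{align*}
For $(a)$, we use $|\omega(A_j)-\omega(A_j^\circ)|\leq\beta|D_j|$. In addition, the last product on the first line vanishes unless $\mathrm{sgn}(A_j)\,b/\beta$ lies between $A_j^\circ$ and $A_j$, in which case $|\alpha(A_j)|\leq2\lambda k^2|D_j|$. Sum over $j$ and use $\lambda k^2\leq9$.
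\end{IEEEproof}

\textit{Step 3: the observations that the adversary plays.} Let
\begin{equation*}
B=\{j:|Y_j-T_j|>L/2+s\}=\{j:|\xi_j|>2s\},\qquad\text{so that}\qquad\E|B|\leq\frac{\cE}{4s^2}.
\end{equation*}
Let $\cF(\m{T},\m{Y})$ be the finite family of pairs $(I,\m{y})$ with $B\subseteq I\subseteq\{1,\ldots,m\}$ and
\begin{equation*}
y_j=Y_j\ \text{ for }j\in I,\qquad\qquad y_j\in\tfrac18\Z\ \text{ and }\ |y_j-T_j|\leq\tfrac14\ \text{ for }j\notin I .
\end{equation*}
Every such $\m{y}$ is feasible, because $|X_{1,j}-T_j|\leq b+2s<\frac14$ for $j\notin B$.

We select two members of this family. The first is $(B,\m{Y}^0)$, where $Y^0_j$ is the point of $\frac18\Z$ nearest to $T_j$ for $j\notin B$, with ties rounded down. The second is the pair $(I^1,\m{Y}^1)$ that maximizes
\begin{equation}
\label{eq:objective}
\|g(\m{y})-g(\m{Y}^0)\|^2-\kappa|I|,\qquad\text{where }\kappa=s^2/16000 .
\end{equation}
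Ties are broken by a fixed total order on the labels $(I,\m{y}_{I^c})$. Both selections are functions of $(\m{T},\m{Y})$. Write
\begin{equation*}
\m{G}^i=g(\m{Y}^i)\quad(i=0,1),\qquad G=\E\|\m{C}-\m{G}^0\|^2+\E\|\m{C}-\m{G}^1\|^2 .
\end{equation*}
Then $\E\|\m{G}^1-\m{G}^0\|^2\leq2G$. Comparing the maximizer of~\eqref{eq:objective} with $(B,\m{Y}^0)$ gives
\begin{equation}
\label{eq:size}
\E|I^1|\leq\E|B|+2G/\kappa\leq K(\cE+G).
\end{equation}

\begin{lemma}
\label{lem:cost}
$\lambda mJ\geq\Lambda+\frac\lambda2G-\frac14\Sigma-K(\cE+G)$.
\end{lemma}
\begin{IEEEproof}
Fix $i\in\{0,1\}$, and let $\m{W}=\m{G}^i-\m{T}$, so that $\E\|\m{W}\|^2\leq2(\cE+G)$. Since $\m{Y}^i$ is feasible,
\begin{align*}
mJ&\geq k^2\|\m{X}_1-\m{X}_0\|^2+\|\m{X}_1-\m{G}^i\|^2\\
&=\sum_j\psi(A_j^\circ)+2\langle\omega(\m{A}^\circ),\m{D}-\m{W}\rangle+\|\m{C}-\m{G}^i\|^2 .
\end{align*}
After multiplying by $\lambda$, taking expectations and averaging over $i$, it suffices to show that
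\begin{equation}
\label{eq:leak}
2\lambda\,\E\langle\omega(\m{A}^\circ),\m{W}\rangle\leq\tfrac14\Sigma+K(\cE+G).
\end{equation}
Replacing $\m{A}^\circ$ by $\m{A}$ changes the left side by at most $2\lambda\beta\,\E[\|\m{D}\|\|\m{W}\|]\leq K(\cE+G)$, so we make this replacement.

For each $j$, rerun both selections with $B\setminus\{j\}$ in place of $B$, allowing only sets $I$ that do not contain $j$. Let $\phi_j$ be the value of $W_j$ in this rerun. It has three properties.
\begin{enumerate}
\item It is a function of $(\m{T},\m{Y}_{-j})$.
\item $|\phi_j|\leq\frac12+\frac14<1$.
\item $\phi_j=W_j$ whenever $j\notin I^1$. Indeed, in that case $j\notin B$, so $\m{Y}^0$ is unchanged. The rerun then maximizes the same objective over a subfamily that contains the original winner.
\end{enumerate}
Using $|\omega|\leq b$, $\ \lambda b\leq1$ and~\eqref{eq:size}, we obtain
\begin{align}
2\lambda\sum_j\E\big[(W_j-\phi_j)\omega(A_j)\big]&\leq2\,\E\sum_{j\in I^1}(W_j^2+2)\leq K(\cE+G),\label{eq:loo1}\\
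\sum_j\E\phi_j^2&\leq\E\|\m{W}\|^2+\E|I^1|\leq K(\cE+G).\label{eq:loo2}
\end{align}
The bit $R_j$ is independent of $(\m{X}_0,\m{T},\m{Y}_{-j})$. Therefore
\begin{equation*}
2\lambda\sum_j\E[\phi_j\omega(A_j)]=\frac14\,\E\sum_{j\in S}16\lambda\,\phi_j\omega(A_j)
\overset{(a)}{\leq}\frac14\Sigma+32(\lambda b)^2\sum_j\E\phi_j^2 .
\end{equation*}
For $(a)$, condition on $\cH$, which fixes $S$ and all the $\phi_j$, and apply the variational inequality $\E_Pf\leq\KL(P\|P')+\ln\E_{P'}e^f$ with $P'=q^{\otimes S}$. Under $q$, the variable $\omega(A)$ is symmetric and bounded by $b$, so $\ln\E_q e^{x\omega(A)}\leq x^2b^2/2$. Together with~\eqref{eq:loo1} and~\eqref{eq:loo2}, this proves~\eqref{eq:leak}.
\end{IEEEproof}

\textit{Step 4: two consequences of the choice of $\m{T}$.} The first says that if $\m{Y}$ confuses different codewords, the adversary of Step 3 profits from it.

\begin{lemma}
\label{lem:confuse}
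$h(\m{Y}|\m{T})-h(\m{X}_0|\m{T})\leq\mu\left(825\,G+\cE/16\right)+2\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $(\m{X}_0^*,\m{T}^*)$ be a conditionally independent copy of $(\m{X}_0,\m{T})$ given $\m{Y}$. Define $\m{C}^*$ and $B^*$ from this copy and $\m{Y}$, and let $\Delta=\E\|\m{C}-\m{C}^*\|^2$. By data processing, $I(\m{X}_0;\m{T}^*)\leq I(\m{Y};\m{T}^*)=I(\m{Y};\m{T})$. Thus
\begin{align}
h(\m{Y}|\m{T})-h(\m{X}_0|\m{T})&\overset{(a)}{\leq} I(\m{X}_0;\m{T})-I(\m{Y};\m{T})+\epsilon\nonumber\\
&\overset{(b)}{\leq}\mu\left(\E\|\m{C}-\m{T}^*\|^2-\cE\right)+2\epsilon\nonumber\\
&\overset{(c)}{\leq}\mu\left(\Delta+2\sqrt{\Delta\cE}\right)+2\epsilon\ \leq\ \mu\left(33\Delta+\cE/32\right)+2\epsilon,\label{eq:confuse}
\end{align}
where $(a)$ is~\eqref{eq:volume}, $(b)$ is~\eqref{eq:RD} with $\m{T}'=\m{T}^*$, and $(c)$ is the triangle inequality in $L^2$.

To bound $\Delta$, we find an observation that belongs to the families of both copies. Let
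\begin{equation*}
\bar I=B\cup B^*\cup\{j:|T_j-T^*_j|>\tfrac18\}.
\end{equation*}
Let $\bar Y_j=Y_j$ for $j\in\bar I$, and let $\bar Y_j$ be the point of $\frac18\Z$ nearest to $T_j$ otherwise. For $j\notin\bar I$, we have $|\bar Y_j-T_j^*|\leq\frac1{16}+\frac18<\frac14$. So $(\bar I,\bar{\m{Y}})$ lies in both $\cF(\m{T},\m{Y})$ and $\cF(\m{T}^*,\m{Y})$. By maximality in~\eqref{eq:objective},
\begin{equation*}
\|g(\bar{\m{Y}})-\m{G}^0\|^2\leq\|\m{G}^1-\m{G}^0\|^2+\kappa|\bar I| .
\end{equation*}
Hence $\E\|\m{C}-g(\bar{\m{Y}})\|^2\leq6G+2\kappa\E|\bar I|$. The same bound holds for $\m{C}^*$, because $(\m{X}_0^*,\m{T}^*,\m{Y})$ has the same law as $(\m{X}_0,\m{T},\m{Y})$. It follows that $\Delta\leq24G+8\kappa\E|\bar I|$. On the other hand, since $s\leq\frac1{30}$,
\begin{equation*}
\E|\bar I|\leq2\E|B|+64\,\E\|\m{T}-\m{T}^*\|^2\leq\frac{\cE}{2s^2}+192(\Delta+2\cE)\leq\frac{\Delta+\cE}{s^2}.
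\end{equation*}
So $\Delta\leq24G+(\Delta+\cE)/2000$, which gives $\Delta\leq25G+\cE/1999$. Substitute this in~\eqref{eq:confuse}.
\end{IEEEproof}

The second consequence says that $\m{C}$ stays close to $\m{T}$ unless $\Sigma$ or $G$ is large.

\begin{lemma}
\label{lem:center}
$\mu\cE\leq4\Sigma+4\mu G+\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\m{M}$ be $\m{C}$ plus an independent Gaussian vector of covariance $\frac1{2\mu}\mathbb I_m$. Let $\m{T}'=\E[\m{C}|\m{T},\m{M}]$ and $\iota=I(\m{X}_0;\m{M}|\m{T})=I(\m{C};\m{M}|\m{T})$. By the I-MMSE identity~\cite{GSV}, the mutual information across a Gaussian channel of signal-to-noise ratio $2\mu$ is half the integral of the MMSE over ratios in $[0,2\mu]$. The MMSE is nonincreasing in the ratio, so $\iota\geq\mu\E\|\m{C}-\m{T}'\|^2$. Also, $I(\m{X}_0;\m{T}')\leq I(\m{X}_0;\m{T})+\iota$. Now~\eqref{eq:RD} gives $\mu\cE\leq2\iota+\epsilon$. The lemma follows from the chain
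\begin{align}
\Sigma+\mu G&\overset{(a)}{\geq}\Sigma+I(\m{A}_S;\m{M}|\cH)=\E\,\KL\big(P_{\m{A}_S|\cH,\m{M}}\,\|\,q^{\otimes S}\big)\nonumber\\
&\overset{(b)}{\geq}\frac12\sum_j\E\,\KL\big(P_{A_j|\m{T},\m{M},A_1,\ldots,A_{j-1}}\,\|\,q\big)\nonumber\\
&=\frac12\,\E\,\KL\big(P_{\m{A}|\m{T},\m{M}}\,\|\,q^{\otimes m}\big)\ \geq\ \frac12I(\m{A};\m{M}|\m{T})=\frac\iota2 .\label{eq:shearer}
\end{align}
For $(a)$, note that given $(\cH,\m{A}_S)$, the vector $\m{M}$ is Gaussian with mean $\m{C}$. Its divergence from the Gaussian with the same covariance and mean $\m{G}^0$ is $\mu\|\m{C}-\m{G}^0\|^2$, and $\m{G}^0$ is a function of $\cH$.

Step $(b)$ is the usual proof of Shearer's inequality. Expand the divergence by the chain rule over $j\in S$ in increasing order. The $j$th term is conditioned on at least $(\m{R},\m{T},\m{M},A_1,\ldots,A_{j-1})$, and by convexity, dropping the other conditioning cannot increase it. Finally, $\m{R}$ is independent of $(\m{A},\m{T},\m{M})$, and $j\in S$ with probability $\frac12$.
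\end{IEEEproof}

\textit{Step 5: adding up.} Lemmas~\ref{lem:entropy}, \ref{lem:cost} and~\ref{lem:confuse} give an absolute constant $K_0\geq1$, independent of $\mu$, such that
\begin{equation*}
\lambda m(J-V_*)\geq\frac34\Sigma-\Big(K_0+\frac\mu{16}\Big)\cE+\Big(\frac\lambda2-K_0-825\mu\Big)G-2\epsilon .
\end{equation*}
Fix $\mu=16K_0$. The coefficient of $\cE$ is then $-\mu/8$, and Lemma~\ref{lem:center} gives $\mu\cE/8\leq\Sigma/2+\mu G/2+\epsilon/8$. Since $\lambda\geq8/k^2$, there is an absolute constant $k_0\leq1$ such that, for $k\leq k_0$, Lemmas~\ref{lem:params} and~\ref{lem:kernel} apply and $\lambda/2\geq K_0+826\mu+1$. For such $k$,
\begin{equation}
\label{eq:final}
\lambda m(J-V_*)\ \geq\ \tfrac14\Sigma+G-3\epsilon\ \geq\ -3\epsilon .
\end{equation}
Since $\epsilon$ was arbitrary, $J\geq V_*$.
\end{IEEEproof}

\section{Clipped dirty-paper strategies are asymptotically optimal for small $k$}
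\label{sec:exact}
\begin{theorem}
\label{thm:exact}
For $0<k\leq k_0$,
\begin{equation*}
\inf_{m\geq1}J_m(k)=\lim_{m\to\infty}J_m(k)=12\,V(k)=\frac{3k^2\rho^2}{\zeta\,(\zeta-k^2\theta\rho)},
\end{equation*}
where $\theta=\theta(k)$ is the root of~\eqref{eq:theta} chosen above, and $\rho$ and $\zeta$ are evaluated at it. As $k\to0$, the expansion~\eqref{eq:intro} holds with
\begin{equation*}
c=\sqrt{\frac2\pi}\left(\int_0^{\theta_0}e^{-r^2/2}\,dr-\theta_0e^{-1/2}\right)\approx0.109 .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:lower}, Theorem~\ref{thm:upper} and Lemma~\ref{lem:params},
\begin{equation*}
12V_*\leq\inf_mJ_m(k)\leq\limsup_{m\to\infty}J_m(k)\leq12V(k)\leq12V_* .
\end{equation*}
By~\eqref{eq:params}, $12V_*=3k^2L\rho^2/\zeta^2$. By~\eqref{eq:theta}, $L=\zeta/(\zeta-k^2\theta\rho)$. This gives the formula.

For the expansion, write $12V_*=3k^2Le^{-1/L}/\zeta^2$. At $k=0$, $\zeta$ equals $\zeta_0=\sqrt{\pi/2}$ for every $\theta$. Differentiating in $k^2$ therefore gives
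\begin{equation*}
\zeta=\zeta_0+\frac{k^2}2\left(\int_0^{\theta_0}e^{-r^2/2}dr+\theta_0e^{-1/2}\right)+O(k^4),\qquad
L=1+\frac{k^2\theta_0e^{-1/2}}{\zeta_0}+O(k^4).
\end{equation*}
Since $Le^{-1/L}=e^{-1}\big(1+2(L-1)+O(k^4)\big)$, the expansion follows.
\end{IEEEproof}

Thus, for $k\leq k_0$, the lower bound in~\eqref{eq:GS} can be multiplied by an explicit factor $1+(1-c)k^2+O(k^4)$, and no bound that holds for all vector lengths can be larger. For long vectors, the quantization bound $3k^2$ exceeds the optimum by a factor that tends to $\pi e/2$ as $k\to0$.

The slack in~\eqref{eq:final} also shows that a strategy whose cost is close to this limit must use nearly the same input distribution as the clipped strategy. Let $\tilde q$ be the law of $\omega(A)-A$ for $A\sim q$. It is not Gaussian: its density jumps by a factor of $1+k^2$ at $\pm\sigma\theta$. Let $W_2$ denote the quadratic Wasserstein distance.

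\begin{corollary}
Let $0<k\leq k_0$, and let $\gamma$ have finite worst-case cost $J$ in the rescaled problem of length $m$. Let $P_n$ be the law of $\gamma_1(\m{X}_0)$ for $\m{X}_0$ uniform on $[0,n]^m$. Then
\begin{equation*}
\limsup_{n\to\infty}\frac1mW_2^2\big(P_n,\tilde q^{\otimes m}\big)\leq K\,\frac{J-V(k)}{k^2}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Fix $\epsilon>0$, take $n$ large, and use the notation of the proof of Theorem~\ref{thm:lower}. Talagrand's inequality for a $\tau$-strongly convex potential~\cite{OttoVillani,BobkovLedoux} states that $W_2^2(P,q^{\otimes m})\leq\frac2\tau\KL(P\|q^{\otimes m})$ for every $P$. It applies here with $\tau=2\lambda\beta\geq8$. By~\eqref{eq:shearer} and convexity, $\KL(P_{\m{A}}\|q^{\otimes m})\leq2\Sigma+2\mu G$. By Lemma~\ref{lem:center}, $\E\|\m{A}-\m{A}^\circ\|^2\leq4\Sigma+4G+\epsilon$. The input $\omega(\m{A}^\circ)-\m{A}^\circ$ is a $1$-Lipschitz function of $\m{A}^\circ$. Hence $W_2^2(P_n,\tilde q^{\otimes m})\leq K(\Sigma+G+\epsilon)$. Now apply~\eqref{eq:final} with $\lambda\leq9/k^2$, and let $\epsilon\to0$.
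\end{IEEEproof}

\textit{Remark:} The identity $\lim_mJ_m(k)=12V(k)$ fails for large $k$. Suppose that $k^2\geq2$ and that some pair admissible in~\eqref{eq:V} has $\E\psi(A)\leq\frac13$. Since $\psi(a)\geq\beta a^2$, we have $\E A^2\leq\frac12$. So $1+2b\leq\sqrt{\pi e}$, and $b\leq1$. Since also $\psi(a)\geq k^2((|a|-b)^+)^2$, comparison with the density proportional to $\exp(-k((|a|-b)^+)^2)$ gives
\begin{equation*}
h(A)\leq\ln\big(2b+\sqrt{\pi/k}\big)+\frac1{3k}.
\end{equation*}
For large $k$, this is smaller than $\ln(1+2b)$ for all $b\leq1$, a contradiction. Hence $12V(k)\geq4$ for large $k$, whereas $J_m(k)\leq3$ by~\eqref{eq:GS}. The weight at which clipped dirty-paper strategies cease to be optimal, and the limiting cost beyond it, are not determined here.

\appendices
\section{Construction of the weights in Lemma~\ref{lem:kernel}}
\label{app:kernel}
Let $\Gamma=2R\alpha(A)$. This variable is symmetric, and by Lemma~\ref{lem:params}, $\E\Gamma^+=1/L$ and $\E e^{\Gamma^2/288}\leq2$. Define
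\begin{equation*}
F(r)=L\,\E\big[\Gamma^+e^{2r\Gamma}\big].
\end{equation*}
Then $F(0)=1$. Since $L\leq2$ for small $k$, the moment bound gives an absolute constant $K_1\geq1$ with $|F'(r)|\leq K_1$ for $|r|\leq1$. Set $s=1/(30K_1)$, and take $k$ small enough that $b\leq s/4$. For $|r|\leq3s$, we then have $0.9\leq F(r)\leq1.1$ and $|1/F(r)-1|\leq2K_1|r|$. Let
\begin{equation*}
f(\nu)=\int_{-3s}^0\frac{|\nu|e^{2|\nu|r}}{F(r)}\,dr\ \leq\ \frac1{1.8}<1 .
\end{equation*}
We define $\ell$ on a central zone, two edge zones and an outer zone:
\begin{equation*}
\ell(\nu,t)=
\begin{cases}
L\,(1-f(\nu))/(L-6s)&\text{if }|t|\leq L/2-3s,\\[2pt]
L\,(\pm\nu)^+e^{2|\nu|r}/F(r)&\text{if }t=\pm(L/2+r)\text{ with }-3s<r\leq s,\\[2pt]
e^{\nu^2/288}/\,\E e^{\Gamma^2/288}&\text{if }|t|>L/2+s .
\end{cases}
\end{equation*}
By symmetry, $\E f(\Gamma)=6s/L$. It follows that $\E\,\ell(\Gamma,t)=1$ in each zone, which is the first property.

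For the second property, let $N=\int_{\cW(a,\xi)}\ell(\nu,t)\,dt$. By symmetry we may assume $\nu\geq0$.

\textit{Case 1:} $|\xi|\leq2s$.

Since $|\omega(a)+\xi|\leq b+2s$ and $2b\leq s$, the set $\cW(a,\xi)$ contains the interior of the central zone. If $\nu=0$, then $N=L$ and we are done. If $\nu>0$, then $\omega(a)=b$, and the right endpoint of $\cW(a,\xi)$ is $L/2+\min\{\xi,s\}$. The weight $\ell(\nu,\cdot)$ vanishes on the left edge zone. Hence, with an oriented integral,
\begin{equation*}
\frac NL=1+\int_0^{\min\{\xi,s\}}\frac{\nu e^{2\nu r}}{F(r)}\,dr .
\end{equation*}
If $\xi\leq s$, put $\delta=2K_1|\xi|<\frac12$. Then
\begin{equation*}
\frac NL\geq1+\frac{e^{2\nu\xi}-1}2-\delta\,\frac{|e^{2\nu\xi}-1|}2
=e^{\nu\xi}\big(\cosh\nu\xi-\delta|\sinh\nu\xi|\big)
\overset{(a)}{\geq}e^{\nu\xi}\sqrt{1-\delta^2}\geq e^{\nu\xi-\delta^2},
\end{equation*}
where $(a)$ is the inequality between the arithmetic and geometric means. If instead $s<\xi\leq2s$, then
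\begin{equation*}
\frac NL\geq1+\frac{e^{2\nu s}-1}{2.2}\geq\frac{e^{\nu\xi}}{2.2}\geq e^{\nu\xi-\xi^2/s^2}.
\end{equation*}

\textit{Case 2:} $|\xi|>2s$.

One endpoint of the unit interval centered at $\omega(a)+\xi$ has magnitude at least $\frac12+2s-b\geq L/2+\frac32s$. So $\cW(a,\xi)$ has measure at least $s/2$, and it lies in the outer zone. Therefore
\begin{equation*}
\ln N\geq\frac{\nu^2}{288}+\ln\frac s4\geq\nu\xi-72\xi^2+\ln\frac s4\geq\ln L+\nu\xi-K\xi^2,
\end{equation*}
where the last step uses $\xi^2>4s^2$ and $L\leq2$. \hfill$\blacksquare$

\end{document}
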